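# Bandits with Delayed Anonymous Feedback: An Exact Black-Box Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bandits with delayed anonymous feedback, the learner sees only the sum of the rewards arriving at each time step. Labelled feedback has been regarded as necessary for reducing such a problem to a standard bandit. We show that it is not. For Bernoulli rewards with means bounded away from 0 and 1, and unknown arm-dependent delays bounded by $d$, we turn the anonymous counts into exactly i.i.d. rewards of each arm, using asymptotically one play per reward. Any $K$-armed bandit algorithm with regret $R$ can then be run unchanged, with regret $R+O(\sqrt{KdR}+Kd^2)$. The middle term is optimal: the best anytime policies exceed the Lai–Robbins bound by $\Theta(K\sqrt{d\log T})$, against $O(\log\log T)$ with labelled feedback. For general rewards in $[0,1]$ and delays with bounded mean, we give a reduction that loses a factor $1+\varepsilon$ and an additive constant. It follows that the ratio of the minimax regrets of the anonymous and standard problems tends to one.

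## 1 Introduction

An advertiser can count the sales made each day, but can rarely tell which advert prompted which sale. Pike-Burke, Agrawal, Szepesvári and Grünewälder [17] modelled this as *bandits with delayed anonymous feedback*. They adapted an elimination algorithm to the model and proved a regret bound of order $\log T+\sqrt{E[\tau]\log T}+E[\tau]$, where $\tau$ is the delay. They left open whether the constants available with labelled feedback can be matched, and what lower bounds hold.

With labelled feedback, one theorem settles most such questions. Joulani et al. [10] store each arriving reward in a queue for its arm and serve a standard algorithm from the queues. Every regret guarantee of that algorithm then carries over, up to an additive term. Without labels there seems to be nothing to put in the queues, and [17, Section 1.1] describes arm-reward pairs as necessary for an approach of this kind.

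We show that the queues can still be filled. There are three results.

1. **An exact reduction (Theorem 3).** For Bernoulli rewards and bounded delays, the standard algorithm receives rewards with exactly the law it would see without delay. Supplying $n$ rewards of an arm takes $n+O(\sqrt{dn}+d^2)$ plays in expectation.
2. **A reduction for the general model (Theorem 5).** For general rewards and unbounded delays, regret grows by at most a factor $1+\varepsilon$ and a constant. Hence the minimax regret is asymptotically unchanged, including its constant (Corollary 6).
3. **A matching lower bound (Theorem 7).** The $\sqrt{dn}$ term cannot be improved by any method. Anonymous feedback is therefore strictly harder than labelled feedback, at second order.

| Feedback | Regret obtained from an algorithm with regret $R$ | Best anytime regret |
|---|---|---|
| Immediate | $R$ | $c^*\log T+O(\log\log T)$ |
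| Delayed, labelled [10] | $R+Kd$ | $c^*\log T+O(\log\log T)$ |
| Delayed, anonymous (this paper) | $R+O(\sqrt{KdR}+Kd^2)$ | $c^*\log T+\Theta(K\sqrt{d\log T})$ |

*Figure 1: Bernoulli rewards, one optimal arm, and delays at most $d$. Here $c^*$ is the Lai–Robbins constant. Theorem 7 gives the precise meaning of $\Theta$.*

The main idea is as follows. A count taken during a long run of one arm is a binomial variable plus noise from the two ends of the run. The law of this noise is unknown, but it does not depend on the length of the run, so short runs provide samples of it. From these samples and a few exact rewards, we draw from the true posterior of the binomial part, without knowing the mean or the delay law. A posterior draw has the prior as its marginal law, so it is exactly binomial.

### 1.1 Related work

The published version [18] of [17] proves worst-case regret $O(\sqrt{KT\log K}+KE[\tau]\log T)$ and again leaves constants and lower bounds open. Garg and Akash [5] and Wang et al. [19] let a reward be spread over several steps. The algorithm of [19] needs no knowledge of the delay, and its bound has leading term greater than $32\sum_j\log T/\Delta_j$. Each of these works analyses particular algorithms. For adversarial losses, Cesa-Bianchi et al. [1] give a wrapper for stable algorithms, and a factor $\sqrt d$ is then lost. Queue reductions [10, 15] and the quantile bounds of [13] require labels.

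We use Bernoulli factories [11, 16], in particular that of Huber [9]. Dughmi et al. [3] used factories to obtain exact reductions in mechanism design, and we borrow their device of racing two coins. The combination of a known tail bound with a linear factory appears in the exact sampler of Flegal and Herbei [4]. Section 5 follows Le Cam's idea of comparing experiments by randomization [14]. Our lower bound builds on the change of measure of [12], under the uniformity condition of [7]. Second-order terms of size $\log\log T$ for standard bandits are known from [8].

## 2 Problem definition

There are $K\ge2$ arms. Playing arm $j$ at time $l$ generates a reward $R_{l,j}\in[0,1]$ with law $\nu_j$ and mean $\mu_j$, and a delay $\tau_{l,j}\in\{0,1,\dots\}$ distributed as $\tau_j$. All these variables are independent and their laws are unknown. If $j_l$ is the arm played at time $l$, the observation at time $t$ is

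$$X_t=\sum_{l\le t}R_{l,j_l}\,\mathbf 1\{l+\tau_{l,j_l}=t\}.$$

Let $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$, and let $N_j(T)$ count the plays of arm $j$ up to time $T$. The expected regret is $\mathrm{Reg}_T=\sum_j\Delta_jE[N_j(T)]$.

A *base algorithm* $\mathcal A$ is any policy, possibly randomized, for Bernoulli bandits without delay. When it runs in that setting with means $\mu$, we write $n_j^{\mathcal A}(T)$ for its expected number of plays of arm $j$ and $\mathrm{Reg}^{\mathcal A}_T(\mu)$ for its regret.

Except in Corollary 6, we assume that all means lie in $[\gamma,1-\gamma]$ for a known $\gamma\in(0,1/2)$. A *$q$-coin* is a fresh Bernoulli($q$) variable. We write $\pi_{b,q}$ for the mass function of $\mathrm{Bin}(b,q)$ and $\mathrm{kl}$ for the Bernoulli KL-divergence. With $\kappa_j=\mathrm{kl}(\mu_j,\mu^*)$, the Lai–Robbins constant is $c^*(\mu)=\sum_{j:\Delta_j>0}\Delta_j/\kappa_j$. Pinsker's inequality and the $\chi^2$ bound give

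$$2\Delta_j^2\le\kappa_j\le2\Delta_j^2/\gamma.\tag{1}$$

## 3 Queues for bandits with delayed anonymous feedback

Both reductions have the following form, which we call QDAF.

> **Algorithm 1 (QDAF).** Input: a base algorithm $\mathcal A$, sizes $b_1,b_2,\dots$, and a refill rule. Start with an empty queue for each arm and repeat:
>
> 1. Ask $\mathcal A$ for an arm $j$.
> 2. If queue $j$ is empty, *refill* it. The $m$th refill of arm $j$ plays that arm at least $b_m$ times and computes an integer $S\in\{0,\dots,b_m\}$. It then places $S$ ones and $b_m-S$ zeros in the queue, in uniformly random order.
> 3. Remove the first bit from queue $j$ and give it to $\mathcal A$ as its reward.

A refill never produces more bits than it uses plays. Hence the first $T$ plays are all made in response to the first $T$ requests of $\mathcal A$.

If $S\sim\mathrm{Bin}(b_m,\mu_j)$, the new bits are independent $\mu_j$-coins. A fixed small error $\delta$ in total variation would not be good enough, since it could cost regret $\delta T$. Section 4 makes the law exact. Section 5 bounds it multiplicatively on every outcome.

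## 4 Bounded delay

In this section the rewards are Bernoulli and $\tau_j\le d$ for a known integer $d\ge1$. Constants depend only on $\gamma$. We fix an arm and drop its index.

### 4.1 Exact samples from anonymous counts

A *window of size $b\ge0$* consists of $b+2d$ consecutive plays of the arm. Its *value* $Y$ is the sum of the last $b+d$ observations.

**Lemma 1** *Given the history before the window, $Y=S+W$, where $S\sim\mathrm{Bin}(b,\mu)$ and $W$ is independent of $S$. The variable $W$ is a sum of $2d$ independent Bernoulli variables with $E[W]=d\mu$. Its law $g$ depends on neither $b$ nor the history.*

**Proof:** Number the plays $1,\dots,b+2d$. Earlier rewards arrive by step $d$ and are not counted. The rewards of plays $d+1,\dots,d+b$ are always counted, and they form $S$. For $1\le u\le d$, play $u$ contributes a one with probability $\mu P(\tau>d-u)$, and play $b+d+u$ does so with probability $\mu P(\tau\le d-u)$. These contributions form $W$. □

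A window of size $0$ is thus a draw from $g$, which we call a *noise draw*. The next lemma is the core of the reduction.

**Lemma 2** *There are an integer $b_0=\Theta(d^2)$ and a procedure, using no knowledge of $\mu$ or $g$, with the following property. Given the value $Y$ of a window of size $b\ge b_0$, and access to $\mu$-coins and noise draws, it returns an exact draw from the law of $S$ given $Y$. Its output therefore has law $\mathrm{Bin}(b,\mu)$. In expectation it uses $O(d)$ coins and $O(1)$ noise draws, whatever the value of $b$.*

**Proof:** The proof is in Appendix B.2. Up to a known factor, the posterior of $W$ is $g$ tilted by $e^{\lambda w}$ for an unknown $\lambda$. Gambler's ruin walks implement this tilt over a range $k$ using $O(k^2)$ coins. To pay for the typical range $\sqrt d$ instead of the full range $2d$, we treat each dyadic scale separately. □

### 4.2 Parameter choices for bounded delay

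Lemma 2 needs exact coins in order to produce more of them. We supply them in three stages.

- **Slow coins.** Take a noise draw $W$ and return a one with probability $W/(2d)$. This is a $(\mu/2)$-coin. Huber's factory (Appendix B.1) doubles the probability, giving a $\mu$-coin for $O(d)$ expected plays.
- **Reserve coins.** Each arm keeps a reserve of coins that $\mathcal A$ never sees. When a coin is needed and the reserve is empty, we take a window of size $b_0$, apply Lemma 2 with slow coins, and shuffle the result into a batch of $b_0$ bits. A batch takes $O(d^2)=O(b_0)$ expected plays.
- **Refills.** The $m$th refill takes a window of size $b_m=b_0+md$ and applies Lemma 2 with reserve coins.

### 4.3 Regret bounds for bounded delay

**Theorem 3** *Suppose the rewards are Bernoulli with means in $[\gamma,1-\gamma]$ and the delays are at most $d$. For every base algorithm $\mathcal A$, its requests and rewards inside QDAF have exactly the law of its run without delay. There is a constant $C$, depending only on $\gamma$, such that for all $j$ and $T$,*

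$$E[N_j(T)]\le n_j^{\mathcal A}(T)+C\sqrt{d\,n_j^{\mathcal A}(T)}+Cd^2.\tag{2}$$

*Consequently,*

$$\mathrm{Reg}_T\le\mathrm{Reg}^{\mathcal A}_T(\mu)+C\sqrt{Kd\,\mathrm{Reg}^{\mathcal A}_T(\mu)}+CKd^2.$$

**Proof:** The details are in Appendix B.3. Serving $n$ requests takes $O(1+\sqrt{n/d})$ refills, and each wastes $O(d)$ plays. □

The reduction does not use the horizon, and the bound holds separately for each $\mu$. So any regret bound that tends to infinity keeps its leading constant, and bounded regret stays bounded. This covers Thompson sampling, Bayes-optimal policies for any prior on $[\gamma,1-\gamma]^K$, and policies that exploit known structure among the means. Sequential tests and confidence sequences computed by $\mathcal A$ keep their exact error probabilities.

## 5 Unbounded delay

We now allow any reward laws on $[0,1]$, and any arm-dependent delays with $E[\tau_j]\le B$ for a known $B$.

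### 5.1 General framework

A reward with mean $\mu$ has variance $\sigma^2\le\mu(1-\mu)$. The refill rule estimates the shortfall and makes it up with truncated Gaussian noise. Fix $\eta\in(0,1)$. For a refill of size $b$, put

$$r=\lfloor b^{1/3}\rfloor,\qquad \ell=\lceil(1+\eta)b\rceil,\qquad \zeta=(\log b)^{1/4}.$$

1. Play the arm for $r$ segments of length $r$, followed by one segment of length $\ell$. Let $Y_1,\dots,Y_r,Y$ be the sums observed in these segments.
2. Set $\tilde\mu=r^{-2}\sum_iY_i$ and $\tilde\sigma^2=r^{-2}\sum_i(Y_i-r\tilde\mu)^2$. Let $\hat v$ be $\tilde\mu(1-\tilde\mu)-\tilde\sigma^2b/\ell$, clipped to $[\eta\gamma/4,1]$.
3. Draw $\xi\sim N(0,\hat v)$ conditioned on $|\xi|\le\zeta$. Return the point $S$ of $\{0,\dots,b\}$ nearest to $bY/\ell+\sqrt b\,\xi$.

**Lemma 4** *Let $\nu$ be a law on $[0,1]$ with mean $\mu\in[\gamma,1-\gamma]$, and let $D\ge0$ be a number. Suppose that each segment sum lies within $D$ of the corresponding sum of an i.i.d. sequence with law $\nu$. There is a constant $C$, depending only on $\gamma$ and $\eta$, such that for all $b\ge C$ and all $s$,*

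$$P(S=s)\le\pi_{b,\mu}(s)\exp\Big(4e^{-\frac12\sqrt{\log b}}+CD\,\mathbf 1\{D>b^{1/10}\}\Big).$$

**Proof:** See Appendix C.1. A local limit argument handles central values of $s$. In the tails, the $\eta b$ extra plays make $S$ more concentrated than a binomial variable. □

### 5.2 Parameter choices for unbounded delay

Given $\varepsilon\in(0,1]$, we take $\eta=\varepsilon/10$ and $b_{m+1}=\lceil(1+\eta)b_m\rceil$. The first size $b_1$ is a large constant depending on $K,B,\gamma,\varepsilon$, chosen in Appendix C.2.

### 5.3 Regret bounds for unbounded delay

**Theorem 5** *Suppose the rewards lie in $[0,1]$ with means in $[\gamma,1-\gamma]$, and $E[\tau_j]\le B$ for all $j$. There is a constant $C=C(K,B,\gamma,\varepsilon)$ such that, for every base algorithm and every $T$, QDAF satisfies*

$$\mathrm{Reg}_T\le(1+\varepsilon)\,\mathrm{Reg}^{\mathcal A}_T(\mu)+C.$$

**Proof:** Appendix C.2 shows that every history of $\mathcal A$ is at most $1+\eta$ times as likely as it is without delay, and deduces the bound. □

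The restriction on the means can be removed here. Let $V_T$ be the minimax regret of the standard $K$-armed bandit over all reward laws on $[0,1]$. Let $V_T^B$ be the minimax regret under anonymous feedback, over all such reward laws and all delay laws with mean at most $B$.

**Corollary 6** *For every $K\ge2$ and $B<\infty$, $\;V_T^B/V_T\to1$ as $T\to\infty$.*

**Proof:** Zero delay is allowed, so $V_T^B\ge V_T$. For the upper bound, run QDAF on the observations $\gamma+(1-2\gamma)X_t$. The proof of Theorem 5 uses only that, given the delays, the segment sums are independent and close to i.i.d. sums. This remains true with the rewards replaced by $\gamma+(1-2\gamma)R$, whose means $\bar\mu_j$ lie in $[\gamma,1-\gamma]$. All gaps shrink by the factor $1-2\gamma$, so

$$\mathrm{Reg}_T\le\frac{1+\varepsilon}{1-2\gamma}\,\mathrm{Reg}_T^{\mathcal A}(\bar\mu)+C.$$

Choose $\mathcal A$ with worst-case regret at most $V_T+1$. Since $V_T\to\infty$ and $\varepsilon,\gamma$ are arbitrary, the claim follows. □

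## 6 The price of anonymity

Following [7], call a policy *uniformly fast* if it does not use the horizon and, for some $L$,

$$E[N_j(T)]\le L\log T/\Delta_j^2$$

for all $T\ge2$, all Bernoulli instances with means in $[\gamma,1-\gamma]$, and all suboptimal $j$. The constant $L$ may depend on $K$, $d$ and $\gamma$. For $\mu\in(\gamma,1-\gamma)^K$ with $K'$ suboptimal arms, define

$$\Gamma(\mu)=\limsup_{T\to\infty}\frac{\mathrm{Reg}_T-c^*(\mu)\log T}{\sqrt{\log T}}.$$

**Theorem 7** *There are $c,C>0$, depending only on $\gamma$, such that the following hold for Bernoulli rewards.*

*(a) For all delay laws on $\{0,\dots,d\}$, QDAF with base algorithm KL-UCB is uniformly fast and has $\Gamma(\mu)\le CK'\sqrt d$ for every $\mu$.*

*(b) Let $d\ge4$ and $k=\lfloor(d+1)/5\rfloor$. Let all delays be uniform on $\{2k,\dots,5k-1\}$, and let this law be known. Then every uniformly fast policy has $\Gamma(\mu)\ge cK'\sqrt d$ for every $\mu$.*

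**Proof:** The proof is in Appendix D. To stay close to the Lai–Robbins bound at all times, a policy must return often to each suboptimal arm. Each return destroys as much information as $\Omega(d)$ plays provide. □

With labels, the reduction of [10, Theorem 6] adds at most $Kd$ to the regret of KL-UCB. By (6) below, the excess over $c^*\log T$ is then $O(\log\log T)$, so part (b) separates the two feedback models. It also shows that (2) is sharp. A reduction with a sufficiently small constant in front of $\sqrt{d\,n_j^{\mathcal A}(T)}$, applied to KL-UCB, would contradict (b).

## 7 Conclusion

Delayed anonymous feedback admits a black-box reduction to the standard bandit problem. Leading constants survive the reduction. For Bernoulli rewards and bounded delays, we have also identified the order of the unavoidable loss.

Several limitations remain. The exact reduction assumes Bernoulli rewards and a known $\gamma$, and we do not know whether its start-up cost $d^2$ can be reduced to $d$. The additive constant in Theorem 5 is large. Finally, Theorem 7(b) does not cover policies tuned to a single horizon.

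## References

[1] N. Cesa-Bianchi, T. Cesari, R. Colomboni, C. Gentile, and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. *Journal of Machine Learning Research*, 23(277):1–24, 2022.

[2] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2):99–124, 1998.

[3] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

[4] J. Flegal and R. Herbei. Exact sampling for intractable probability distributions via a Bernoulli factory. *Electronic Journal of Statistics*, 6:10–37, 2012.

[5] S. Garg and A. K. Akash. Stochastic bandits with delayed composite anonymous feedback. arXiv:1910.01161, 2019.

[6] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *COLT*, 2011.

[7] A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2):377–399, 2019.

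[8] J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *Journal of Machine Learning Research*, 16:3721–3756, 2015.

[9] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25(4):577–591, 2016.

[10] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

[11] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4:213–219, 1994.

[12] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

[13] T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. In *ICML*, 2021.

[14] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

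[15] T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. In *AAAI*, 2015.

[16] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15(1A):93–115, 2005.

[17] C. Pike-Burke, S. Agrawal, C. Szepesvári, and S. Grünewälder. Bandits with delayed anonymous feedback. Preprint, 2017.

[18] C. Pike-Burke, S. Agrawal, C. Szepesvári, and S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. In *ICML*, 2018.

[19] S. Wang, H. Wang, and L. Huang. Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. In *AAAI*, 2021.

# Appendix

## A Table of notation

| Symbol | Meaning |
|---|---|
| $d$, $B$ | Bounds on the delay and on the mean delay |
| $\gamma$ | Known margin: the means lie in $[\gamma,1-\gamma]$ |
| $b_m$ | Number of bits produced by the $m$th refill of an arm |
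| $g$ | Law of the boundary noise $W$ of a window |
| $\pi_{b,q}$ | Mass function of $\mathrm{Bin}(b,q)$ |
| $\kappa_j$, $c^*(\mu)$ | $\mathrm{kl}(\mu_j,\mu^*)$ and the Lai–Robbins constant |

Other symbols are local to their proofs. The value of $C$ may change from line to line.

## B Bounded delay

Constants in this appendix depend only on $\gamma$. Expected costs of repeated independent subroutines are computed by Wald's identity.

### B.1 Three operations on coins

**Linear factory** [9, Theorem 1]. Let $a>1$ and $\epsilon\in(0,1)$ be known. There is a procedure that, for every $q$ with $aq\le1-\epsilon$, produces an $aq$-coin from at most $9.5a/\epsilon$ $q$-coins in expectation.

**Lemma 8 (Division)** *Given $q_1$-coins and $q_2$-coins with $q_2>0$ and $q_1\le q_2/2$, one can produce a $(q_1/q_2)$-coin from $O(1/q_2)$ expected flips.*

**Proof:** Choose one of the two types uniformly at random and flip it. Repeat until a head appears, which takes at most $2/q_2$ expected flips. The first type wins with probability $u=q_1/(q_1+q_2)\le1/3$. The linear factory gives a $2u$-coin from $O(1)$ such races.

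Now draw $G$ with $P(G=n)=2^{-n}$ for $n\ge1$, and return heads if $G$ independent $2u$-coins are all heads. This has probability $\sum_{n\ge1}u^n=q_1/q_2$. □

**Lemma 9 (Tilting)** *Let $p\in(0,1)$ be known and put $\lambda=\log\frac{p(1-\mu)}{(1-p)\mu}$. For integers $k\ge1$ and $|x|\le k$, one can produce a coin $\mathrm{Tilt}(x,k)$ with heads probability $e^{\lambda x}/(2\cosh\lambda k)$ from $O(k^2)$ expected $\mu$-coins.*

**Proof:** Flip a $\mu$-coin and a $p$-coin until they differ, and take the first minus the second as a step. A step needs at most $1/\gamma$ expected $\mu$-coins, and it equals $-1$ with probability $e^\lambda/(1+e^\lambda)$. For a walk $Z$ with these steps, $e^{\lambda Z}$ is a martingale.

Run one walk from $x$ until it reaches $\pm k$. By optional stopping, the probability $a$ that it ends at $k$ satisfies $ae^{\lambda k}+(1-a)e^{-\lambda k}=e^{\lambda x}$. Run a second walk from $0$ until it reaches $\pm2k$. By the gambler's ruin formula, it ends on the negative side with probability $e^{\lambda k}/(2\cosh\lambda k)$. Return heads if the walks end on opposite sides. This has the stated probability.

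For the cost, measure the position of a walk from the endpoint that the drift points away from (either endpoint if there is no drift). The square of this distance grows by at least one per step in conditional expectation. Each walk therefore takes $O(k^2)$ expected steps. □

### B.2 Proof of Lemma 2

Define the *cost* as the number of $\mu$-coins plus $d$ times the number of noise draws. We must show that the expected cost is $O(d)$. Given $Y=y$, we draw $w$ with probability proportional to $g(w)\pi_{b,\mu}(y-w)$ and return $y-w$. Put

$$p=\frac{y}{b+d},\qquad\delta=|p-\mu|.$$

The procedure knows $p$ but not $\delta$.

**Case (a): $p\in[\gamma/2,1-\gamma/2]$.**

*The target law.* Take $\lambda$ as in Lemma 9, so that $|\lambda|\le4\delta/\gamma$. Write $w=w_0+x$ with $w_0=\lfloor dp\rfloor$, so that $|x|\le2d$. Since $\pi_{b,\mu}(s)\propto\pi_{b,p}(s)e^{-\lambda s}$, we must draw $x$ with probability proportional to

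$$f(x)=g(w_0+x)\,h(x)\,e^{\lambda x},\qquad h(x)=\frac{\pi_{b,p}(y-w_0-x)}{\max_s\pi_{b,p}(s)}.$$

The function $h$ is known. The points $y-w_0-x$ and the mode of $\pi_{b,p}$ all lie within $2d+1$ of $bp$. In that range, successive values of $\pi_{b,p}$ have ratio $1+O(d/b)$. Taking $b_0$ to be a large enough multiple of $d^2$ therefore ensures $1/2\le h\le1$.

Let $k_0=0$ and $k_i=2^i\lceil\sqrt d\,\rceil$ for $1\le i\le I$, where $I$ is the first index with $k_I>2d$. Then $k_I\le4d$. Define

$$A_i=\{x:k_{i-1}\le|x|<k_i\},\qquad m_i=\sum_{x\in A_i}f(x),\qquad\alpha_i=\frac1{2\cosh\lambda k_i}.$$

*A tail bound valid for every mean and delay law.* Let $W\sim g$. We have $|E[W]-w_0|\le d\delta+1$, so Hoeffding's lemma gives

$$E\,e^{t(W-w_0)}\le\exp\big(|t|(d\delta+1)+dt^2/4\big).$$

On $A_i$ we have $|x|/\sqrt d\ge2^{i-1}-1$. Using $h\le1$ and $t=\lambda\pm d^{-1/2}$,

$$m_i\le e^{1-2^{i-1}}\sum_{\pm}E\,e^{(\lambda\pm d^{-1/2})(W-w_0)}\le C\,8^{-i}e^{C_1d\delta^2}$$

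for a constant $C_1\ge1$.

To cancel the last factor, define a coin $\mathrm{Test}$. It flips $v=\lceil C_1d\rceil$ $\mu$-coins and returns heads if their sum is within $\sqrt v$ of $vp$. Let $\phi$ be its heads probability. Hoeffding's inequality gives $\phi\le\exp(-2(\sqrt v\,\delta-1)_+^2)\le e^{2-v\delta^2}$. Hence there is a constant $C_0\ge1$, computable from $\gamma$, with

$$\phi\,m_i\le C_0\,8^{-i}\quad\text{for all }i.\tag{3}$$

If the $v$ flips were $p$-coins, the test would pass with probability at least $3/4$, by Chebyshev's inequality. The likelihood ratio per flip is at least $e^{-2\delta/\gamma}$, so also

$$\phi\ge\tfrac34e^{-2v\delta/\gamma}.\tag{4}$$

*Subroutines.* Put $\eta_i=1/(4i^2)$.

- $\mathrm{Trial}_i$ takes a noise draw $W$ and sets $x=W-w_0$. It fails if $x\notin A_i$. Otherwise it succeeds with value $x$ if an $h(x)$-coin and $\mathrm{Tilt}(x,k_i)$ are both heads. It yields each $x\in A_i$ with probability $\alpha_if(x)$, so it succeeds with probability $\alpha_im_i$.
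- $\mathrm{Gate}_i$ is a coin with probability $r_i=1-2(1-\eta_i)\alpha_i$. Since $\mathrm{Tilt}(0,k_i)$ is an $\alpha_i$-coin and $\alpha_i\le1/2$, the linear factory with slack $\eta_i$ produces its complement. The expected cost is $O(i^2k_i^2)$.
- $\mathrm{Mass}_i$ is a coin with probability $z_i=8^i\phi m_i/(2C_0)$, which is at most $1/2$ by (3). It comes from Lemma 8 with $q_1=\phi\alpha_im_i/(2C_0)$ and $q_2=8^{-i}\alpha_i$. A $q_1$-coin is heads if Test, $\mathrm{Trial}_i$ and a $1/(2C_0)$-coin all succeed. A $q_2$-coin flips an $8^{-i}$-coin and then, only on heads, $\mathrm{Tilt}(0,k_i)$.

*The sampler.* Repeat independent rounds until one returns a value. A round takes the direct branch with probability $1/(1+C_0)$, and the correction branch otherwise.

- **Direct branch.** Take a noise draw, set $x=W-w_0$, and find $i$ with $x\in A_i$. Return $x$ if Test, an $h(x)$-coin, $\mathrm{Tilt}(x,k_i)$ and a $(1-\eta_i)$-coin are all heads.
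- **Correction branch.** Choose $i\le I$ with probability $8^{-i}$, and end the round with the remaining probability. Flip $\mathrm{Gate}_i$ and then, only on heads, $\mathrm{Mass}_i$. If both are heads, repeat $\mathrm{Trial}_i$ until it succeeds and return its value.

*Correctness.* Fix $x\in A_i$ with $f(x)>0$. The direct branch returns $x$ with probability

$$\phi(1-\eta_i)\alpha_if(x)=\tfrac12(1-r_i)\phi f(x).$$

The correction branch returns $x$ with probability

$$8^{-i}r_iz_i\,\frac{f(x)}{m_i}=\frac{r_i\,\phi f(x)}{2C_0}.$$

A round therefore returns $x$ with probability $\phi f(x)/(2+2C_0)$. This is proportional to $f(x)$, as required.

*Cost.* For $i\ge2$ we have $k_i\le2|x|$ on $A_i$, so

$$\sum_iP(W-w_0\in A_i)\,k_i^2\le k_1^2+4E(W-w_0)^2=O(H),\qquad H=d(1+d\delta^2).$$

Thus the direct branch, each $\mathrm{Trial}_i$, and each $q_1$- or $q_2$-coin have expected cost $O(H)$. The correction branch has three parts.

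- The gates contribute $\sum_i8^{-i}\,O(i^24^id)=O(d)$.
- $\mathrm{Mass}_i$ is reached with probability $8^{-i}r_i$ and costs $O(H8^i/\alpha_i)$.
- If $m_i>0$, the final loop at scale $i$ is reached with probability at most $r_im_i$ and costs $O(H/(\alpha_im_i))$. If $m_i=0$, it is never reached.

The last two parts total $O(H)\sum_ir_i/\alpha_i$. The function $\cosh-1$ is convex and vanishes at $0$, and the $k_i$ double, so

$$\sum_i\frac{r_i}{\alpha_i}=2\sum_i(\cosh\lambda k_i-1+\eta_i)\le4\cosh(4d\lambda).$$

A round therefore has expected cost at most $Cde^{Cd\delta}$.

By Jensen's inequality, $\sum_xf(x)\ge\frac12e^{-|\lambda|(d\delta+1)}$. With (4), this bounds the expected number of rounds by $Ce^{Cd\delta}$. The expected cost given $Y=y$ is hence at most $Cde^{Cd\delta}$.

Finally, $\delta=|Y-E[Y]|/(b+d)$, and $Y$ is a sum of $b+2d$ independent Bernoulli variables. Hoeffding's lemma gives $E\,e^{Cd\delta}\le2\exp(C^2d^2/(4b))=O(1)$. Case (a) contributes $O(d)$ to the expected cost.

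**Case (b): $p\notin[\gamma/2,1-\gamma/2]$.**

Let $M=\max_{0\le w\le2d}\binom b{y-w}$. Repeatedly take a noise draw $w$ and accept it with probability

$$M^{-1}\binom b{y-w}\mu^{2d-w}(1-\mu)^w.$$

The factor involving $\mu$ is implemented by requiring $2d$ $\mu$-coins to show a fixed pattern. Each attempt costs $3d$, and the accepted value has the required law. If $a(y)$ is the overall acceptance probability, then

$$\frac{P(Y=y)}{a(y)}=M\mu^{y-2d}(1-\mu)^{b-y}\le\gamma^{-2d}\max_{0\le w\le2d}\pi_{b,\mu}(y-w).$$

In this case $|y-w-b\mu|\ge\gamma b/2-2d\ge\gamma b/4$. Summing over such $y$ and applying Hoeffding's inequality, the expected number of attempts is at most $2(2d+1)\gamma^{-2d}e^{-\gamma^2b/8}$. This is at most $1$ when $b_0/d^2$ is large enough. □

### B.3 Proof of Theorem 3

Every play belongs to a window, and QDAF uses the observations only through window values. By Lemma 1, we may therefore generate the run from independent tables of window values. We use separate tables and separate internal randomness for each arm, and within an arm for reserve batches and for refills. All batches and refills are then defined whether or not they are needed, and different arms are independent.

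By Lemma 2, the reserve of arm $j$ is an i.i.d. sequence of $\mu_j$-coins, independent of the tables used by the refills. Each refill reads unused entries of these i.i.d. sequences up to a stopping time. The refills are therefore independent, and by Lemma 2 their outputs are binomial. So the queues deliver independent i.i.d. Bernoulli sequences, which proves the first claim.

Let $N$ be the number of requests for arm $j$ among the first $T$ requests, so that $E[N]=n_j^{\mathcal A}(T)$. Let $M$ be the number of refills needed to serve them. Then $N\ge\sum_{m<M}b_m\ge dM(M-1)/2$, which gives

$$dM\le d+\sqrt{2dN},\qquad\sum_{m\le M}b_m\le N+b_0+dM.$$

The event $\{M\ge m\}$ is determined by earlier refills, the other arms and the randomness of $\mathcal A$. It is thus independent of what refill $m$ consumes. By Wald's identity, the refills use $O(E[M])$ noise draws and $O(dE[M])$ reserve coins in expectation.

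The expected number of reserve batches is then at most $1+O(dE[M]/b_0)$. Whether a batch is needed is independent of its own cost, which has expectation $O(b_0)$. Altogether,

$$E[N_j(T)]\le E[N]+O(dE[M]+b_0).$$

Jensen's inequality gives (2). The regret bound follows on multiplying by $\Delta_j\le1$, summing over $j$, and applying the Cauchy–Schwarz inequality. □

## C Unbounded delay

### C.1 Proof of Lemma 4

Constants here depend only on $\gamma$ and $\eta$. Let $\bar Y\in[0,1]$ be the average of the i.i.d. variables over the long segment. Put $x=s/b$ and $z=(s-b\mu)/\sqrt b$.

**A bound for all $s$.** For all $x,x'\in[0,1]$,

$$(1+\eta/2)\,\mathrm{kl}(x,\mu)\le(1+\eta)\,\mathrm{kl}(x',\mu)+C(x-x')^2.$$

To see this, note that $\mathrm{kl}(x,\mu)/(x-\mu)^2$ extends to a positive continuous function on $[0,1]\times[\gamma,1-\gamma]$. By uniform continuity, there is $\beta>0$ such that the first term on the right suffices when $|x-x'|\le\beta|x-\mu|$. Otherwise the second term suffices.

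The event $S=s$ implies $|\bar Y-x|\le a$, where $a=\min\{1,(D+\zeta\sqrt b+1)/b\}$. Let $x'$ be the point within distance $a$ of $x$ that is nearest to $\mu$. The Chernoff–Hoeffding bound gives

$$P(|\bar Y-x|\le a)\le e^{-\ell\,\mathrm{kl}(x',\mu)}\le\exp\big(-(1+\eta/2)\,b\,\mathrm{kl}(x,\mu)+Cba^2\big).$$

For $0<s<b$, the probability of $S=s$ given all the sums is at most $C/\sqrt b$, because $\xi$ has a bounded density. For such $s$, Stirling's formula gives $\pi_{b,\mu}(s)\ge e^{-b\,\mathrm{kl}(x,\mu)}/\sqrt{2b}$. For $s\in\{0,b\}$ we have $\pi_{b,\mu}(s)=e^{-b\,\mathrm{kl}(x,\mu)}$. Since $b\,\mathrm{kl}(x,\mu)\ge2z^2$, in all cases

$$\frac{P(S=s)}{\pi_{b,\mu}(s)}\le\exp\Big(-\eta z^2+C\zeta^2+C\frac{\min(D,b)^2}{b}\Big).\tag{5}$$

If $D>b^{1/10}$, the right side is at most $e^{CD}$ after enlarging $C$. If $D\le b^{1/10}$ and $|z|>C'\zeta$ for a large constant $C'$, it is at most $1$.

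**Central values.** It remains to treat $D\le b^{1/10}$ and $|z|\le C'\zeta$. Here $0<s<b$ for large $b$. Let $\sigma^2$ be the variance of $\nu$, and put

$$v=\mu(1-\mu)-\sigma^2b/\ell\in[\eta\gamma/4,1].$$

The statistic $\tilde\sigma$ is the empirical standard deviation of the numbers $Y_i/\sqrt r$. Replacing the $Y_i$ by the i.i.d. sums changes $\tilde\sigma$ by at most $D/\sqrt r=O(b^{-1/15})$, and $\tilde\mu$ by at most $D/r$. The centred i.i.d. sums, divided by $\sqrt r$, have variance $\sigma^2$ and bounded fourth moments. After the replacement, $\tilde\mu$ and $\tilde\sigma^2$ therefore have mean absolute error $O(r^{-1/2})$. It follows that $E|\hat v-v|=O(b^{-1/15})$.

Let $\varphi_v$ be the $N(0,v)$ density. For $v\ge\eta\gamma/4$, it is uniformly Lipschitz in $v$ and in its argument, and it has a bounded third derivative. With $Z=\sqrt b(\bar Y-\mu)$, we obtain

$$\sqrt b\,P(S=s)\le\frac{E\,\varphi_v(z-Z)+O(b^{-1/15})}{1-2e^{-\zeta^2/2}}.$$

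The variable $Z$ is a sum of $\ell$ independent centred terms, each at most $\sqrt b/\ell$ in absolute value. Its variance is $\sigma^2b/\ell$. Lindeberg's replacement argument gives

$$E\,\varphi_v(z-Z)=\varphi_{\mu(1-\mu)}(z)+O(b^{-1/2}).$$

The local limit theorem for the binomial gives the same expansion for $\sqrt b\,\pi_{b,\mu}(s)$. Since $z^2=O(\sqrt{\log b})$, we have $\varphi_{\mu(1-\mu)}(z)=b^{-o(1)}$. Hence $P(S=s)/\pi_{b,\mu}(s)\le1+4e^{-\zeta^2/2}$ for large $b$. □

### C.2 Proof of Theorem 5

Condition on the randomness of $\mathcal A$ and on the permutations used to shuffle the bits. A finite sequence of refill outputs then determines the arm and size of each of those refills, and so determines the schedule of plays. The probability of this output sequence equals its probability when that schedule is fixed in advance. We work with the fixed schedule.

For a segment $J$, let $D_J^{\rm out}$ count the plays in $J$ whose rewards arrive after $J$. Let $D_J^{\rm in}$ count the earlier plays whose rewards arrive during $J$. Both counts depend only on the delays.

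Given the delays, distinct segment sums involve disjoint sets of rewards, so they are independent. Replace the incoming rewards of $J$ by $D_J^{\rm out}$ fresh rewards of the arm played in $J$. This gives a sum of $|J|$ i.i.d. rewards, and changes the value by at most $\max(D_J^{\rm in},D_J^{\rm out})$. So Lemma 4 applies to each refill conditionally on the delays, with $D$ the largest of its counts.

Let $C$ be the constant of Lemma 4. If $J$ belongs to a refill of size $b$, put $\psi_J(x)=x\mathbf 1\{x>b^{1/10}\}$. The probability of the output sequence is at most the product of the binomial probabilities times

$$\exp\Big(4K\sum_{m\ge1}e^{-\frac12\sqrt{\log b_m}}\Big)\;E\prod_Je^{C\psi_J(D_J^{\rm in})+C\psi_J(D_J^{\rm out})}.$$

Separate the two kinds of count by the Cauchy–Schwarz inequality. The counts $D_J^{\rm out}$ are independent. The counts $D_J^{\rm in}$ are occupancy numbers of independently thrown balls, so they are negatively associated [2]. In particular, the expectation of a product of nonnegative nondecreasing functions, one of each count, is at most the product of the expectations.

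Each count $D$ is a sum of independent indicators, with mean at most $\sum_{u\ge1}\sum_aP(\tau_a\ge u)\le KB$. Therefore

$$E\,e^{2C\psi_J(D)}\le1+e^{-b^{1/10}}E\,e^{(2C+1)D}\le1+\exp\big(KBe^{2C+1}-b^{1/10}\big).$$

The logarithm of the whole multiplicative factor is thus at most

$$K\sum_{m\ge1}\Big(4e^{-\frac12\sqrt{\log b_m}}+(b_m^{1/3}+1)\exp\big(KBe^{2C+1}-b_m^{1/10}\big)\Big).$$

Since $b_m\ge(1+\eta)^{m-1}b_1$, this series tends to $0$ as $b_1\to\infty$. Choose $b_1$ large enough that Lemma 4 applies and the series is at most $\log(1+\eta)$. Every history of $\mathcal A$ is then at most $1+\eta$ times as likely as it is without delay. In particular, the number $N$ of requests for arm $j$ among the first $T$ satisfies $E[N]\le(1+\eta)n_j^{\mathcal A}(T)$.

For large $b_1$, a refill of size $b$ takes at most $(1+2\eta)b$ plays, and $b_{m+1}\le(1+2\eta)b_m$. If $M$ refills serve the $N$ requests, then $\sum_{m\le M}b_m\le b_1+(1+2\eta)N$. Hence

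$$E[N_j(T)]\le(1+\eta)(1+2\eta)^2n_j^{\mathcal A}(T)+2b_1\le(1+\varepsilon)\,n_j^{\mathcal A}(T)+2b_1.$$

Multiplying by $\Delta_j$ and summing completes the proof. □

## D Proof of Theorem 7

### D.1 Upper bound

KL-UCB plays each arm once and then maximizes the index

$$U_j(t)=\max\{q:N_j(t)\,\mathrm{kl}(\hat\mu_j,q)\le f(t)\}.$$

Here $\hat\mu_j$ is the empirical mean, $f(t)=\log t+3\log\log t$ for $t\ge3$, and $f(t)=f(3)$ for $t<3$. We need the following form of its guarantee, for $T\ge3$:

$$n_j^{\mathcal A}(T)\le\frac{\log T}{\kappa_j}+C\,\frac{1+\log\log T}{\Delta_j^2}.\tag{6}$$

By [6, Theorem 10], the index of an optimal arm is below $\mu^*$ at time $t$ with probability at most $e\lceil f(t)\log t\rceil e^{-f(t)}$. These probabilities sum to $O(1+\log\log T)$.

At any other time, arm $j$ can be played after $n\ge1$ samples only if $n\,\mathrm{kl}(\hat\mu_j,\mu^*)\mathbf 1\{\hat\mu_j\le\mu^*\}\le f(T)$. The left side is convex in $\hat\mu_j$. Its tangent at $\mu_j$ is the log-likelihood ratio $Z_n$ of $\mu_j$ against $\mu^*$ on the $n$ samples. It therefore suffices to count the $n$ with $Z_n\le f(T)$.

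The walk $Z$ has drift $\kappa_j$ and increments at most $\log(1/\gamma)$. By Wald's identity, it first exceeds $f(T)$ after at most $(f(T)+\log(1/\gamma))/\kappa_j$ expected steps. The expected number of later steps at or below $f(T)$ is at most

$$\sum_{n\ge1}P(Z_n\le0)\le\sum_{n\ge1}\big(E\,e^{-Z_1/2}\big)^n\le\sum_{n\ge1}(1-\Delta_j^2)^{n/2}\le2/\Delta_j^2.$$

This proves (6). Substituting (6) into (2) shows that QDAF is uniformly fast. By (1), $\Delta_j\sqrt{d/\kappa_j}\le\sqrt{d/2}$, so $\Gamma(\mu)\le CK'\sqrt d$. □

### D.2 Lower bound

Fix $\mu$ and a suboptimal arm $j$, and let $U$ be large. In this proof, $O(\cdot)$ may depend on the instance and the policy, but it is uniform in $U$ and in $u\in[U/2,U]$. Put

$$t_u=\lfloor e^u\rfloor,\qquad e_j(u)=\kappa_jE[N_j(t_u)]-u,\qquad\bar e_j=\frac2U\int_{U/2}^Ue_j(u)\,du.$$

Let $P'$ be the law of the run when $\mu_j$ is replaced by $\mu_j'=\mu^*+1/U$. Then $\kappa'=\mathrm{kl}(\mu_j,\mu_j')=\kappa_j+O(1/U)$. Since $E[N_j(t_U)]=O(U)$,

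$$\kappa'E[N_j(t_u)]=u+e_j(u)+O(1).\tag{7}$$

**Step 1: evidence is needed at every time.** Let $\Lambda=\log(dP/dP')$ on any σ-field on which $P$ and $P'$ are equivalent and $N_j(t_u)$ is measurable. Let $F=\{N_j(t_u)\le t_u/2\}$. Under $P'$, all other arms have gap at least $1/U$. Since the policy is uniformly fast, Markov's inequality gives $P(F^c)=O(Ue^{-u})$ and $P'(F)=O(U^3e^{-u})$. For $0\le x\le u$,

$$P(\Lambda\le u-x)\le P(F^c)+e^{u-x}P'(F)=O(U^3e^{-x}).$$

For $x>u$, the same probability is at most $e^{u-x}$. Integrating over $x$,

$$E(u-\Lambda)_+=O(\log U).\tag{8}$$

**Step 2: the policy returns often to arm $j$.** Let $\Lambda(u)$ be the log-likelihood ratio of the complete labelled data of the first $t_u$ plays. Its mean is given by (7), so (8) yields

$$E|\Lambda(u)-u|\le e_j(u)+O(\log U).$$

Put $h=\sqrt{k\kappa_jU}$, and place a grid of spacing $h$ in $[U/2,U]$ with a uniformly random offset. Call a grid point $u$ *bad* if $|\Lambda(u)-u|>h/4$. By Markov's inequality, the expected number of bad points is at most $(2U/h^2)(\bar e_j+O(\log U))$.

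Consecutive grid points $u<u'$ define an *epoch* $(t_u,t_{u'}]$. Call it *good* if neither point is bad. There are at least $U/(2h)-2$ epochs, so the expected number of good epochs is at least

$$\frac{h/2-4\bar e_j}{k\kappa_j}-O(\log U).$$

In a good epoch, $\Lambda$ grows by at least $h/2$. It changes only at plays of arm $j$, and by at most $\log(1/\gamma)$ each time. For large $U$, a good epoch therefore contains at least $3k$ plays of arm $j$.

Divide time into *cells* $\{(n-1)k+1,\dots,nk\}$, $n\ge1$. Let $a_n$ be the number of plays of arm $j$ in cells $n$ and $n+1$, and put $\beta_n=\min(a_n,2k-a_n)$. Outside an event of probability $O(Ue^{-U/4})$, we have $N_j(t_U)\le e^{U/4}$. Every epoch then contains two consecutive cells with $a_n=0$.

In that case, take a good epoch and consider the $n$ for which cells $n$ and $n+1$ both lie inside it. These cells contain at least $k$ plays of arm $j$. If all these $a_n$ are at most $k$, the $\beta_n$ sum to at least $k$. Otherwise $a_n$ takes both the value $0$ and a value above $k$. Since $|a_{n+1}-a_n|\le k$, some $a_n$ lies in $[k/2,3k/2]$. Either way, the $\beta_n$ of the epoch sum to at least $k/2$. Summing over all $n$ with $(n+1)k\le t_U$,

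$$\kappa_j\,E\sum_n\beta_n\ge h/4-2\bar e_j-O(\log U).\tag{9}$$

**Step 3: each return loses information.** Let *pool $n$* consist of the plays in cells $n$ and $n+1$ whose arrival time falls in cell $n+4$. Every play in these two cells can reach every time in cell $n+4$. It therefore joins pool $n$ with probability $1/3$, and its arrival time is then uniform on that cell. Distinct pools are disjoint.

No reward from cells $n$ and $n+1$ arrives before those cells end. The actions in them are thus independent of the membership of pool $n$. Within each pool, use a fixed rule to form as many disjoint pairs as possible, each consisting of a play of arm $j$ and a play of another arm. Since $\min(x,y)\ge xy/(2k)$ for $0\le x,y\le2k$, the expected number of pairs given those actions is at least

$$\frac{a_n(2k-a_n)}{18k}\ge\frac{\beta_n}{18}.$$

Consider an observer who sees the policy's randomness and the following data up to time $t_U$.

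- After each play, the observer learns which pool it belongs to, if any. For an unpooled play, the observer also learns its reward and delay.
- At the end of cell $n+1$, the observer learns the reward sum of each pair in pool $n$ and the rewards of its unpaired members. The observer also learns how many unit rewards of the pool will arrive at each time.

These data determine the policy's observations and actions. Nothing depends on the rewards of a pool before they are reported, so at that moment they are conditionally independent Bernoulli variables. Given their total, the arrival counts have the same multinomial law under $P$ and $P'$. By the chain rule, the observer's KL-divergence is at most $\kappa'E[N_j(t_U)]$ minus the expected loss from summing the pairs.

For a pair involving arm $i\ne j$, this loss is

$$P(\text{sum}=1)\;\mathrm{kl}\big(q(\mu_j),q(\mu_j')\big),\qquad q(x)=\frac{x(1-\mu_i)}{x(1-\mu_i)+(1-x)\mu_i}.$$

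We have $P(\text{sum}=1)\ge\gamma$ and $dq/dx\ge\mu_i(1-\mu_i)\ge\gamma/2$. By Pinsker's inequality and (1), the loss is at least $\gamma^3\Delta_j^2/2\ge\gamma^4\kappa_j/4$.

On the other hand, (8) shows that the observer's KL-divergence is at least $U-O(\log U)$. With $\rho=\gamma^4/72$, we obtain

$$U-O(\log U)\le\kappa'E[N_j(t_U)]-\rho\,\kappa_j\,E\sum_n\beta_n.$$

**Step 4: summing over arms.** Combining this with (7) and (9),

$$e_j(U)+2\rho\,\bar e_j\ge\frac\rho4\sqrt{k\kappa_jU}-O(\log U).$$

Multiply by $\Delta_j/\kappa_j$ and sum over the suboptimal arms. We have $\sum_j\Delta_je_j(u)/\kappa_j=\mathrm{Reg}_{t_u}-c^*(\mu)u$, and (1) gives $\Delta_j/\sqrt{\kappa_j}\ge\sqrt{\gamma/2}$. Hence

$$(1+2\rho)\sup_{u\in[U/2,U]}\big(\mathrm{Reg}_{t_u}-c^*(\mu)u\big)\ge\frac{\rho K'}4\sqrt{\frac{\gamma kU}2}-O(\log U).$$

Since $k\ge d/8$, letting $U\to\infty$ gives $\Gamma(\mu)\ge cK'\sqrt d$. □
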